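# Data Augmentation and Regularization Can Need Polynomially Fewer Samples than Manifest Equivariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known symmetry can be built into a network, or it can be encouraged by augmenting the data and penalizing the non-equivariant part of the weights. We prove that the second strategy can need polynomially fewer samples than the first, although it ends in the same class of equivariant networks. The task is to learn a convolutional filter in dimension $d$ by online SGD, with an activation of information exponent $k\ge3$. Up to logarithms, equivariant training needs $d^{k-1}$ samples, whatever the learning rates. For a large enough group, regularized augmentation with constant hyperparameters needs only $d^{k/2}$, and it converges to an exactly equivariant network with zero test error. Neither augmentation nor regularization has this effect alone.

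## I. Introduction

The main statistical argument for equivariant architectures is that they save data. For kernel regression, invariance under a finite group $G$ is worth $|G|$ times more samples [1], and convolutional networks provably outperform their untied counterparts on certain tasks [2]. Data augmentation is usually viewed as a way to imitate this gain. For online SGD on a convolutional teacher, Waber et al. [3] recently showed that weight sharing and augmentation save the same factor.

A similar picture holds for the training dynamics. Nordenfors, Ohlsson and Flinth [4] showed that augmented and equivariant gradient flow agree on the space $\mathcal E$ of equivariant weights. Nordenfors and Flinth [5] added the penalty $\frac\gamma2\|\Pi_{\mathcal E^\perp}A\|^2$ and showed that $\mathcal E$ is an attractor for large $\gamma$. They asked whether this method, with a well-tuned $\gamma$, can reach a lower test error than manifest equivariance.

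There are reasons to expect so. Relaxing the constraints during training helps empirically [6], the constraints can create spurious minima [7], and untied weights can be favorable in the presence of correlations and noise [8]. We are, however, not aware of a proof that the method of [5] can save samples.

In this paper, we give such a proof, and the saving is a power of the dimension. For a convolutional teacher and a group of order $N$, we obtain the following sample complexities, up to logarithms.

| Training by online SGD | Samples |
|---|---|
| equivariant mode | at least $d^{k-1}$ |
| augmentation only | at least $d^{k-1}$ |
| regularization only | at least $d^{k-1}$ |
| augmentation and regularization | at most $d^{k/2}+d^{k-1}N^{-(k-2)/(k-1)}$ |

The first line holds for all learning rates, and the next two under a mild step size condition. The teacher lies in $\mathcal E$ and the risk has no bad local minima there, so the gap is caused neither by expressivity nor by spurious minima.

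The two exponents come from the theory of single-index models. Ben Arous, Gheissari and Jagannath [9] identified the exponent $k-1$ for online SGD, and our lower bounds follow their comparison of drift and noise. Damian et al. [10] reached $k/2$ by explicitly smoothing the loss. Wei, Damian and Lee [11] obtained it from Langevin dynamics with iterate averaging, followed by SGD for odd $k$. Optimizing with coupled replicas goes back to [12], [13], and Biroli et al. [14] argued heuristically that averaging gradients over replicas is optimal for tensor PCA. We owe the smoothing interpretation to these works. What we show is that plain SGD on the loss of [5] creates such a smoothing by itself and later removes it, without injected noise, schedules, iterate averaging or a final projection.

## II. Background

### A. The network and the task

Let $G$ be a finite group of order $N$, and write $\operatorname{avg}_j$ for $N^{-1}\sum_{j\in G}$. An input $x=(x_p)_{p\in G}$ consists of independent standard Gaussian patches in $\mathbb R^d$, and $G$ acts by $(\rho(g)x)_p=x_{g^{-1}p}$. The nominal architecture is a locally connected layer with weight normalization [15], followed by pooling:
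$$
\Phi_A(x)=\frac1{\sqrt N}\sum_{j\in G}\sigma(\langle u_j,x_j\rangle),\qquad A=(w_j)_{j\in G},\quad u_j=\frac{w_j}{|w_j|}.
$$
We use the norm $\|A\|^2=\operatorname{avg}_j|w_j|^2$. The layer is equivariant exactly when all filters $w_j$ agree, and this defines $\mathcal E$. With $X=\operatorname{avg}_jw_j$, we have $\Pi_{\mathcal E^\perp}A=(w_j-X)_j$. The label is $y=N^{-1/2}\sum_j\sigma(\langle\theta,x_j\rangle)$ for an unknown unit vector $\theta$.

**Definition 1** ([9]). Let $c_l$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and suppose $c_0=0$. The *information exponent* of $\sigma$ is the smallest $k$ with $c_k\ne0$.

We assume the following throughout.

(i) $\sigma$ is a fixed even or odd polynomial with $c_0=0$, $\sum_lc_l^2=1$ and $k\ge3$.

(ii) $d^{\varepsilon}\le N\le d^{1/\varepsilon}$ for a fixed $\varepsilon>0$.

Put $\varphi(s)=\sum_lc_l^2s^l$, $\beta=\varphi'(1)$ and $m_j=\langle u_j,\theta\rangle$. For unit vectors $u,v$ and a standard Gaussian $z$,
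$$
\mathbb E[\sigma(\langle u,z\rangle)\sigma(\langle v,z\rangle)]=\varphi(\langle u,v\rangle).\tag{1}
$$
The test error is therefore
$$
R(A)=\tfrac12\mathbb E(\Phi_A(x)-y)^2=\operatorname{avg}_j(1-\varphi(m_j)).
$$
The zero function has test error $1/2$.

### B. Training dynamics

Each step uses one fresh sample $(x,y)$, so time counts samples. *Regularized augmented SGD* takes a gradient step with learning rate $\eta$, with respect to $\|\cdot\|$, on
$$
\tfrac12\operatorname{avg}_g(\Phi_A(\rho(g)x)-y)^2+\tfrac\gamma2\|\Pi_{\mathcal E^\perp}A\|^2 .
$$
Let $P_j=I-u_ju_j^\top$, and define the centered functions
$$
D_j(z)=\sigma(\langle\theta,z\rangle)-\sigma(\langle u_j,z\rangle),\qquad V_j(z)=\sigma'(\langle u_j,z\rangle)P_jz .
$$
Write $\kappa=\eta\gamma$, and let a superscript $+$ denote the next iterate. The step is
$$
w_j^+=(1-\kappa)w_j+\kappa X+\eta\hat\xi_j,\qquad
\hat\xi_j=\frac{\xi_j}{|w_j|},\qquad
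\xi_j=\frac1N\sum_{g,i\in G}D_i(x_{gi})V_j(x_{gj}).\tag{2}
$$
Note that $\xi_j\perp w_j$.

Without augmentation, $\xi_j$ is replaced by $\sum_iD_i(x_i)V_j(x_j)$. In *equivariant mode*, we start in $\mathcal E$ and project the non-augmented gradient onto $\mathcal E$. As in [4], this is the same as running (2) from a point of $\mathcal E$.

### C. A concentration inequality

Constants in $\lesssim$, $O(\cdot)$, $c$ and $C$ depend only on $\sigma$ and $\varepsilon$. The symbol $\tilde O$ also hides powers of $\log d$, and $o(\cdot)$ refers to $d\to\infty$, uniformly in time and over the filters. In calculations about a single step, expectations and variances are conditional on the past. We need two known facts, valid for $p\ge2$ and values in any Euclidean space.

**Fact A** (hypercontractivity [16, Ch. 5]). A polynomial $Z$ of degree $K$ in Gaussian variables satisfies $\|Z\|_p\le p^{K/2}\|Z\|_2$.

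**Fact B** ([17, Thm. 4.1]). A martingale $M$ started at zero, with increments $\Delta_s$ of conditional variance $v_s$, satisfies
$$
\big\|\max_t|M_t|\big\|_p\le C\Big(p\,\big\|\max_s|\Delta_s|\big\|_p+\sqrt p\,\big\|(\textstyle\sum_sv_s)^{1/2}\big\|_p\Big)
$$
with an absolute constant $C$.

Fix $K=2k\deg\sigma$ and $L=(\log d)^{K+3}$.

**Lemma 1.** *Fix $C$. For $s\le d^C$, let $Z_s$ be a vector-valued polynomial of degree at most $K$ in the $s$-th sample, with coefficients determined by the past. Put $v_s=\mathbb E|Z_s-\mathbb EZ_s|^2$. Outside an event whose probability is smaller than every power of $1/d$,*
$$
\Big|\sum_{s<t}(Z_s-\mathbb EZ_s)\Big|\le L\sqrt v
$$
*holds for all $t\le d^C$ and all $v\in[2^{-d^C},2^{d^C}]$ with $\sum_{s<t}v_s\le v$.*

*Proof.* Fix $v$, and stop the martingale before the sum of the $v_s$ exceeds $v$. By Fact A, the stopped increments satisfy $\sum_s\mathbb E|\Delta_s|^p\le p^{Kp/2}v^{p/2}$. Fact B then gives $\|\max_t|M_t|\|_p\lesssim p^{1+K/2}\sqrt v$. For $p=(\log d)^2$, Markov's inequality bounds the probability of $\max_t|M_t|>L\sqrt{v/2}$ by $e^{-p}$. Take a union bound over dyadic $v$. ∎

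We apply Lemma 1 to polynomially many sums, indexed by filters and by a first and a last time. We may therefore assume that its conclusion holds for all of them. One consequence will be used repeatedly. In a recursion $f^+=(1-\kappa')f+Z$ with a constant $\kappa'\in[\kappa,1]$ and $\operatorname{Var}Z\le v$,
$$
\text{the fluctuations } Z-\mathbb EZ \text{ contribute } O\big(L\sqrt{v/\kappa}\big) \text{ to } f.\tag{3}
$$

## III. On the Sample Complexity of Regularized Augmentation

On $\mathcal E$, all filters receive the same gradient noise. Away from $\mathcal E$, nearly orthogonal filters receive nearly uncorrelated noise, although they use the same sample. Their mean $X$ then sees much less noise than each of them does, and the penalty passes the progress of $X$ back to the filters. The following lemma quantifies the decorrelation.

**Lemma 2.** *Let $C_{ij}$ be the cross-covariance matrix of $\xi_i$ and $\xi_j$ in (2).*

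*(a) We have $\mathbb E\xi_j=\varphi'(m_j)P_j\theta$, $\operatorname{tr}C_{jj}\lesssim dR(A)$, and $\mathbb E\langle\xi_j,e\rangle^2\lesssim1$ for unit vectors $e$. If all $|m_i|\le1/2$, then $\operatorname{tr}C_{jj}\gtrsim d$.*

*(b) Let $r\in[d^{-1/2},1]$ satisfy $r^{k-1}\ge1/N$. Suppose that $m_i^2\le r$ and $|\langle u_i,u_j\rangle|\le r$ for all $i\ne j$. Then, for $i\ne j$,*
$$
|\operatorname{tr}C_{ij}|\lesssim dr^{k-1},\qquad|\theta^\top C_{ij}\theta|\lesssim r^{k-1},
$$
$$
\operatorname{tr}C_{jj}=2\beta d\,(1+O(r^{3/2})),\qquad\theta^\top C_{jj}\theta=2\beta+O(r).
$$

*Proof.* Differentiating (1) along the sphere gives, with $s_{ij}=\langle u_i,u_j\rangle$,
$$
\begin{aligned}
\mathbb E[D_iV_j]&=\varphi'(m_j)P_j\theta-\varphi'(s_{ij})P_ju_i,\\
\mathbb E[V_iV_j^\top]&=\varphi'(s_{ij})P_iP_j+\varphi''(s_{ij})P_iu_ju_i^\top P_j .
\end{aligned}\tag{4}
$$
Moreover, $\mathbb ED_i^2=2-2\varphi(m_i)$. Split the gradient as
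$$
\xi_j=\frac1N\sum_pD_j(x_p)V_j(x_p)+\frac1N\sum_{p\ne p'}D_{jp^{-1}p'}(x_{p'})V_j(x_p).
$$
A term of the second sum is centered in each of its two patches. It is therefore correlated only with terms that use the same two patches. Hence
$$
C_{ij}=\frac{\operatorname{Cov}(D_iV_i,D_jV_j)}N+\frac1N\sum_{g\ne1}\Big(\mathbb E[D_{ig}D_{jg}]\,\mathbb E[V_iV_j^\top]+\mathbb E[D_{jg^{-1}}V_i]\,\mathbb E[D_{ig}V_j]^\top\Big).\tag{5}
$$
Part (a) follows from (5), Cauchy–Schwarz and Fact A, because $\mathbb E[V_jV_j^\top]=\beta P_j$ and $\operatorname{avg}_i\mathbb ED_i^2=2R(A)$. For the lower bound, use that $\mathbb ED_i^2\ge1$ when $|m_i|\le1/2$.

For (b), the first term of (5) has operator norm $O(1/N)$. Since $P_ju_j=0$, every vector $\mathbb E[D_iV_j]$ has norm $O(r^{(k-1)/2})$. The rank-one matrices in (5) thus have norm $O(r^{k-1})$. For $i\ne j$, the matrix $P_iu_ju_i^\top P_j$ has trace $-s_{ij}(1-s_{ij}^2)$, and its quadratic form at $\theta$ is $(m_j-s_{ij}m_i)(m_i-s_{ij}m_j)$. Both are $O(r)$, which gives the first two bounds. The last two follow from $\mathbb ED_i^2=2+O(r^{k/2})$, $\operatorname{tr}P_j=d-1$ and $\theta^\top P_j\theta=1-m_j^2$. ∎

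We are now ready for the main result.

**Theorem 1.** *Let $\Lambda=(\log d)^{C_0}$ for a sufficiently large constant $C_0$, and put*
$$
q=\max\{N^{-1/(k-1)},d^{-1/2}\},\qquad\gamma=(\Lambda q\sqrt d)^{-(k-2)},\qquad\eta=\frac\gamma{\beta d}.
$$
*Run (2) from $w_j^0=\sqrt q\,z+z_j$, where $z$ and the $z_j$ are independent $\mathcal N(0,I/d)$ vectors. With probability $1-o(1)$, the iterates converge to a point of $\mathcal E$ with zero test error, and*
$$
R(A^t)+\|\Pi_{\mathcal E^\perp}A^t\|\le e^{-\eta\gamma t/2}\le e^{-d^c}
$$
*for all*
$$
t\ge n:=\Lambda^{k-1}\max\big\{d^{k/2},\;d^{k-1}N^{-(k-2)/(k-1)}\big\}.
$$

*Proof.* Implicit constants will not depend on $C_0$. Put $\omega=\gamma^{1/(k-2)}$. We freely use the relations
$$
\omega\le\frac1\Lambda,\quad\omega\sqrt d=\frac1{\Lambda q},\quad\beta\eta^2d=\kappa\le\frac1d\le q^2,\quad\frac1N\le q^{k-1},\quad q\le d^{-c}.
$$
Let $\Gamma_{ij}=\langle w_i,w_j\rangle$, $a_j=\langle w_j,\theta\rangle$, $\bar a=\langle X,\theta\rangle$ and $b_j=a_j-\bar a$. The signal received by filter $j$ is
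$$
\delta_j=\eta\,\mathbb E\langle\hat\xi_j,\theta\rangle=\eta\,\varphi'(m_j)(1-m_j^2)/|w_j|,\qquad\bar\delta=\operatorname{avg}_j\delta_j .
$$
With probability $1-o(1)$, the initialization satisfies
$$
|\Gamma_{ij}-I_{ij}|\lesssim Lq,\quad|X|^2\lesssim q,\quad|b_j|\le\frac L{\sqrt d},\quad\frac1L\le|\bar a|\sqrt{\frac dq}\le L,\quad\big|\operatorname{avg}_j\mathrm{He}_l(\sqrt d\,b_j)\big|\lesssim Lq
$$
for $1\le l<k$, where $\mathrm{He}_l$ is the monic Hermite polynomial. If $k$ is even, then $\sigma$ is even and $\pm\theta$ give the same labels. In that case we choose the sign of $\theta$ so that $\bar a^0>0$.

**Phase 1: the mean finds the teacher.** Define
$$
\alpha_t=|\bar a^0|+\sum_{s<t}\bar\delta^s,\qquad h_t=\alpha_t+\frac{L^2}{\sqrt d},\qquad r_t=L^2(\alpha_t^2+q),
$$
and let $\tau_1$ be the first time at which $\alpha_t\ge L\omega$. We claim that for all $t\le\tau_1$ and all $i,j$,
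$$
|\Gamma^t_{ij}-I_{ij}|\le\frac{r_t}2,\qquad|a_j^t-\alpha_t|\le\frac{h_t}4,\qquad\bar\delta^t\ge c_*\eta\,\alpha_t(\alpha_t+d^{-1/2})^{k-2}.\tag{6}
$$
The constant $c_*>0$ comes from Step 5, and it does not depend on the constants in Steps 1–4.

Assume (6) at all times $s<t$. At these times $|w_j|=1+O(r_s)$ and $|m_j|\lesssim h_s$, and $h_s^2\lesssim\alpha_s^2+q$. So Lemma 2(b) applies with $r=r_s$, and
$$
\delta_j^s=\eta kc_k^2(a_j^s)^{k-1}+O\big(\eta h_s^{k-1}(h_s+r_s)\big).\tag{7}
$$
The sequences $\alpha_s,h_s,r_s$ increase up to time $t$, and $\alpha_t\le2L\omega$. In particular, $h_t+r_t\lesssim L/\Lambda$.

*Step 1: elapsed time.* By (6), $\alpha$ doubles within $O(d^{(k-2)/2}/\eta)$ steps, and it can double only $O(\log d)$ times. Hence $t\le T_1:=Ld^{(k-2)/2}/\eta$. Also by (6), $\sum_{s<t}\eta\alpha_s^{k-1}\lesssim\alpha_t$. For $\Lambda\ge L^{2k+5}$ we obtain
$$
\begin{aligned}
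\sum_{s<t}\eta h_s^{k-1}&\lesssim\alpha_t+L^{2k-1}d^{-1/2}\lesssim\alpha_t+\sqrt q,\\
\sum_{s<t}\eta^2d\,r_s^{k-1}&\lesssim\gamma L^{2k-2}\big(\alpha_t^k+Ld^{(k-2)/2}q^{k-1}\big)\lesssim L^{-6}(\alpha_t^2+q).
\end{aligned}\tag{8}
$$

*Step 2: the mean.* The penalty does not act on $X$, so $X^+=X+\eta\operatorname{avg}_j\hat\xi_j$. By Lemma 2, this increment has mean $O(\eta h_s^{k-1})$, total variance $O(\eta^2dr_s^{k-1})$, and variance $O(\eta^2r_s^{k-1})$ along $\theta$. Lemma 1 and (8) give $|X^t|\lesssim\alpha_t+\sqrt q$. They also bound the martingale part of $\bar a^t$ by $O(L^{-2}(\alpha_t+\sqrt q)/\sqrt d)$. Since $\sqrt{q/d}\le L\alpha_t$,
$$
\bar a^t=(1+o(1))\alpha_t+(\bar a^0-\alpha_0).\tag{9}
$$
The last term is zero for even $k$ and $o(d^{-1/2})$ for odd $k$.

*Step 3: the filters stay nearly orthonormal.* Put $\tilde w_j=(1-\kappa)w_j+\kappa X$ and $\bar\Gamma_i=\langle w_i,X\rangle$. Then
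$$
\begin{aligned}
\Gamma_{ij}^+&=(1-\kappa)^2\Gamma_{ij}+\kappa(1-\kappa)(\bar\Gamma_i+\bar\Gamma_j)+\kappa^2|X|^2+\Xi_{ij},\\
\bar\Gamma_i^+&=(1-\kappa)\bar\Gamma_i+\kappa|X|^2+\operatorname{avg}_j\Xi_{ij},
\end{aligned}
$$
where $\Xi_{ij}=\eta\langle\tilde w_i,\hat\xi_j\rangle+\eta\langle\hat\xi_i,\tilde w_j\rangle+\eta^2\langle\hat\xi_i,\hat\xi_j\rangle$. We have $|\langle\tilde w_i,P_j\theta\rangle|\lesssim h_s$ and $\eta d\le1$. Lemma 2 and Fact A therefore give
$$
\mathbb E\Xi_{ij}=2\kappa I_{ij}/\Gamma_{jj}+O(\eta h_s^k+\kappa r_s^{3/2}),\qquad\operatorname{Var}\Xi_{ij}\lesssim\eta^2 .
$$
By (3), the fluctuations of $\Xi$ contribute $O(L/\sqrt d)=O(Lq)$ to each recursion. By (8), $\sum_{s<t}\eta h_s^k\lesssim\alpha_t^2+q$.

Put $r_t'=\alpha_t^2+Lq+r_t^{3/2}$. The second recursion and Step 2 give $|\bar\Gamma_i^s|\lesssim r_t'$ for $s\le t$. The first then gives $|\Gamma_{ij}^t|\lesssim r_t'$ for $i\ne j$. On the diagonal, expanding $1/\Gamma_{jj}$ around $1$ yields
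$$
\mathbb E[\Gamma_{jj}^+-1]=(1-4\kappa)(\Gamma_{jj}-1)+O(\kappa r_t'+\eta h_s^k),
$$
so also $|\Gamma_{jj}^t-1|\lesssim r_t'$. As $r_t'=o(r_t)$, the first part of (6) holds at time $t$.

*Step 4: no filter runs ahead.* We have
$$
b_j^+=(1-\kappa)b_j+(\delta_j-\bar\delta)+\text{centered noise of variance }O(\eta^2).
$$
The initial value and the noise contribute $O(L/\sqrt d)$ to $b_j$, by (3). Let $B_s$ be the largest absolute contribution of the terms $\delta_j-\bar\delta$ to any $b_j^s$, and put $f=L/\sqrt d+h_t(h_t+r_t)=o(h_t)$. By (7),
$$
B_{s+1}\le(1-\kappa)B_s+C\eta h_s^{k-2}(B_s+f),\qquad B_0=0 .
$$
As long as $C\eta h_s^{k-2}\le\kappa/2$, this keeps $B$ below $f$.

Suppose that this condition fails before time $t$. From then on $h_s\gtrsim\omega$, so $h_s\le2\alpha_s$, and (6) gives $\eta h_s^{k-2}\lesssim\log(\alpha_{s+1}/\alpha_s)$. Since $\alpha$ grows by a factor $O(L)$ in this period, $B_t\le L^{C_1}f$ for a constant $C_1$. Moreover, $h_t\gtrsim\omega$ implies $f/h_t\lesssim L\Lambda q+L/\Lambda\lesssim L/\Lambda$.

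For $\Lambda\ge L^{C_1+2}$ we get $\max_j|b_j^t|=o(h_t)$ in both cases. Together with (9), this proves the second part of (6). In particular, (7) also holds at time $t$.

*Step 5: the signal.* If $\alpha_t\ge L^2/\sqrt d$, then $a_j^t\ge\alpha_t/2$ for all $j$, and (7) gives the third part of (6).

Suppose instead that $\alpha_t<L^2/\sqrt d$. For $s\le t$ we then have $h_s=\tilde O(d^{-1/2})$ and $r_s=\tilde O(q)$, and the numbers $\tilde b_j=\sqrt d\,b_j$ are $\tilde O(1)$. We show that their empirical moments are nearly Gaussian. They satisfy
$$
\tilde b_j^+=(1-\kappa)\tilde b_j+\zeta_j,\qquad\zeta_j=\eta\sqrt d\,\langle\hat\xi_j-\operatorname{avg}_i\hat\xi_i,\theta\rangle .
$$
Lemma 2 and the identity $\eta d^{-(k-2)/2}=\kappa(\Lambda q)^{k-2}$ give
$$
\mathbb E\zeta_j=\tilde O(\kappa q),\qquad\operatorname{Var}\zeta_j=2\kappa+\tilde O(\kappa q),\qquad\operatorname{Cov}(\zeta_i,\zeta_j)=\tilde O(\kappa q^2)\quad(i\ne j).
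$$
Let $H_l=\operatorname{avg}_j\mathrm{He}_l(\tilde b_j)$ for $1\le l<k$, and expand $H_l^+$ by Taylor's formula. By Fact A, the terms of order three and higher have mean $\tilde O(\kappa^{3/2})=\tilde O(\kappa q)$. The linear term has variance $\tilde O(\kappa/N+\kappa q^2)$, and the other terms have variance $\tilde O(\kappa^2)$. Using $\mathrm{He}_l''(b)-b\,\mathrm{He}_l'(b)=-l\,\mathrm{He}_l(b)$, we get
$$
\mathbb EH_l^+=(1-l\kappa)H_l+\tilde O(\kappa q),\qquad\operatorname{Var}H_l^+=\tilde O(\kappa q^2).
$$
Thus $H_l^t=\tilde O(q)$, by (3).

Put $\mu=\sqrt d\,\bar a^t$, and expand $b\mapsto(\mu+b)^{k-1}$ in Hermite polynomials. Then (7) becomes
$$
\bar\delta^t=\eta kc_k^2\,d^{-(k-1)/2}\big(\mathbb E(\mu+Z)^{k-1}+\tilde O(q)\big),\qquad Z\sim\mathcal N(0,1).\tag{10}
$$
For odd $k$, the expectation is at least $1+\mu^{k-1}$, which is $\gtrsim(1+\sqrt d\,\alpha_t)^{k-1}$ by (9). For even $k$, (9) gives $\mu=(1+o(1))\sqrt d\,\alpha_t\ge\sqrt q/(2L)$, and the expectation is at least $\mu+\mu^{k-1}$. In both cases it dominates the error $\tilde O(q)$, and the third part of (6) follows.

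This closes the induction. Hence $\tau_1\le T_1$, and at time $\tau_1$ every filter satisfies $|w_j|=1+o(1)$ and $a_j\ge L\omega/2$.

**Phase 2: every filter approaches the teacher.** Put $T_2=\lfloor1/(\kappa\sqrt L)\rfloor$, $\tau_2=\tau_1+T_2$ and $\tau_3=\tau_2+T_2$. While all norms lie in $[1/2,2]$, the increment of $|w_j|^2$ has conditional $L^2$-norm $O(\kappa)$, because $\xi_j\perp w_j$. By Lemma 1, its total change on $[\tau_1,\tau_3]$ is $O(\kappa T_2+L\kappa\sqrt{T_2})=o(1)$. So $|w_j|=1+o(1)$ throughout this interval.

Next, $a_j^+=(1-\kappa)a_j+\kappa\bar a+\delta_j+\text{noise}$, and the noise contributes $O(L/\sqrt d)=o(\omega)$ by (3). As long as all $a_i$ are nonnegative, so are $\bar a$ and $\delta_j$. Since $\kappa T_2=o(1)$, it follows that
$$
a_j^t\ge(1-o(1))\Big(a_j^{t'}+\sum_{t'\le s<t}\delta_j^s\Big)-o(\omega),\qquad\tau_1\le t'\le t\le\tau_3.\tag{11}
$$
By induction on $t$, with $t'=\tau_1$, all $a_j$ do stay positive. More precisely, $a_j^t\ge\psi_t/2$, where $\psi_t=a_j^{\tau_1}+\sum_{\tau_1\le s<t}\delta_j^s$.

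Suppose that $m_j\le0.999$ on all of $[\tau_1,\tau_2]$. Then $\psi_{t+1}-\psi_t\gtrsim\eta\psi_t^{k-1}$ there. Summing the doubling times shows that $\psi$ exceeds $4$ within
$$
O\big((L\omega)^{-(k-2)}/\eta+\log d\big)=O(1/(L\kappa))=o(T_2)
$$
steps. This contradicts $a_j\le|w_j|<2$. So $m_j>0.999$ at some time $t'\le\tau_2$, and (11) gives $|w_j-\theta|\le1/10$ on $[\tau_2,\tau_3]$.

**Phase 3: convergence to $\mathcal E$.** Let $\tau_*$ be the first time $t\ge\tau_2$ at which some $|w_j-\theta|>1/4$. By Phase 2, $\tau_*>\tau_3$ with probability $1-o(1)$. Put $w_j^\perp=w_j-a_j\theta$ and $U=\operatorname{avg}_j|w_j^\perp|^2$. On $[\tau_2,\tau_*)$ we have $R\lesssim U$ and
$$
\mathbb E(w_j^\perp)^+=(1-\kappa-\eta\lambda_j)w_j^\perp+\kappa\operatorname{avg}_iw_i^\perp,\qquad\lambda_j=\frac{\varphi'(m_j)m_j}{|w_j|^2}\in[c,C].
$$
By Lemma 2(a), the noise adds $O(\eta^2dU)=o(\eta U)$ to $\mathbb EU^+$, and $\mathbb E|\xi_j|^2\lesssim(d+N)U$. Thus $\mathbb EU^+\le e^{-4c'\eta}U$ for some constant $c'>0$. Conditionally on the past at time $\tau_2$,
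$$
\mathbb E\Big[\Big(U^t+\sum_j|\xi_j^t|^2\Big)\mathbf 1_{t<\tau_*}\Big]\lesssim N(d+N)e^{-4c'\eta(t-\tau_2)}.
$$
Apply Markov's inequality and sum over $t\ge\tau_3$, using $\eta T_2\ge L$. With probability $1-o(1)$,
$$
U^t+\sum_j|\xi_j^t|^2\le e^{-2c'\eta(t-\tau_2)}\qquad\text{for all }\tau_3\le t<\tau_* .
$$
The steps $\eta\hat\xi_j$ at these times have total length $o(1)$. The rest of (2) only takes convex combinations of filters, which preserves balls around $\theta$. Hence $\tau_*=\infty$, and $X^t$ converges. Finally,
$$
\|\Pi_{\mathcal E^\perp}A^{t+1}\|\le(1-\kappa)\|\Pi_{\mathcal E^\perp}A^t\|+O\big(\eta e^{-c'\eta(t-\tau_2)}\big).
$$
As $\kappa=o(\eta)$, we conclude that $R(A^t)+\|\Pi_{\mathcal E^\perp}A^t\|\lesssim e^{-\kappa(t-\tau_3)}$. Since $n=\Lambda d^{k/2}/\gamma$, we have $\tau_3\le T_1+2T_2=o(n)$, and $\kappa n=\Lambda(\Lambda q)^{-(k-2)}/\beta$ grows like a power of $d$. The theorem follows. ∎

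**Remark 1.** Equation (10) says that $X$ follows the gradient of a Gaussian smoothing of the risk. The smoothing radius is the distance to $\mathcal E$, which is held near $1$ by the balance between SGD noise and the penalty. Once the teacher is found, the noise vanishes with the residual, and the same constant $\gamma$ pulls the network into $\mathcal E$. The weights are thus far from equivariant during the whole search.

**Remark 2.** By (1), two teachers $\theta,\theta'$ have correlation $\varphi(\langle\theta,\theta'\rangle)$, exactly as in the single-index model. There, a learner making polynomially many correlational statistical queries needs tolerance $\tilde O(d^{-k/4})$ [10, Thm. 2]. Under the usual heuristic that $n$ samples give tolerance $n^{-1/2}$, this matches Theorem 1 for $N\ge d^{(k-1)/2}$.

## IV. Comparing with the Other Training Modes

We now show that equivariant training is slower, even with many channels, and that both ingredients of Theorem 1 are needed.

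**Theorem 2.** *There is a constant $C$ such that, in each of the cases below, the following holds with probability $1-o(1)$. At all times $t\le d^{k-1}/(\log d)^C$, every filter satisfies $|m_j|=\tilde O(d^{-1/2})$. In particular, the test error is at least $1/2-o(1)$.*

1. *Equivariant mode, started from $w^0\sim\mathcal N(0,I/d)$, with arbitrary learning rates $\eta_t\ge0$ that may depend on the past.*
2. *Augmentation without regularization, with any schedule $\eta_t\le d^{-1/2}/(\log d)^C$.*
3. *Regularization without augmentation, with any schedules satisfying $\eta_t\gamma_t\le1/2$, up to the first time at which $\eta_t\sqrt{Nd}\le\min_j|w_j^t|^2/(\log d)^C$ fails.*
4. *Equivariant mode with $M\le d^{1/\varepsilon}$ channels, started independently from $\mathcal N(0,I/d)$, with any schedule $\eta_t\le1/d$. Here both the output and the squared norm are averaged over the channels.*

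*Schedules are deterministic and nonnegative. Cases 2 and 3 are initialized as in Theorem 1, with any $q\in[0,1]$.*

The conditions in cases 2 and 3 only say that a typical gradient step is shorter than the filter by a logarithmic factor.

*Proof.* Put $\varrho=L^4/\sqrt d$ and $T=d^{k-1}/L^{8k}$, and choose $C$ so that $(\log d)^C=L^{8k}$. Let $t\le T$, and assume inductively that $|m_j^s|\le\varrho$ for all $j$ and all $s<t$.

In each case, a filter will be a sum of increments $Z_s$. These will satisfy, for numbers $v_s$ determined by the past and all unit vectors $e$,
$$
\mathbb E\langle Z_s,e\rangle^2\lesssim v_s,\qquad\mathbb E|Z_s|^2\gtrsim dv_s,\qquad|\mathbb EZ_s|\lesssim\varrho^{k-1}\sqrt{v_s}.\tag{12}
$$
If $\nu=\sum_sv_s$, Cauchy–Schwarz and Lemma 1 then give
$$
\sum_s|\mathbb EZ_s|\lesssim\varrho^{k-1}\sqrt{T\nu}\le\sqrt\nu,\qquad\Big|\sum_s\langle Z_s,\theta\rangle\Big|\lesssim L\sqrt\nu,\qquad\max_{t'}\Big|\sum_{s<t'}Z_s\Big|\lesssim L\sqrt{d\nu}.\tag{13}
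$$

With augmentation, (12) holds for $Z=\eta\hat\xi_j$ and $v=\eta^2/|w_j|^2$, by Lemma 2(a). Without augmentation, it holds for
$$
Z=\sum_j\lambda_j\xi_j=\Big(\sum_iD_i(x_i)\Big)\Big(\sum_j\lambda_jV_j(x_j)\Big),\qquad v=N\sum_j\lambda_j^2 .
$$
Indeed, the first bound follows from Fact A, and the third from $\sum_j|\lambda_j|\le\sqrt v$. The orthogonality used for (5) gives
$$
\mathbb E|Z|^2\ge\sum_{i\ne j}\big(\lambda_j^2\beta(d-1)\mathbb ED_i^2-O(|\lambda_i\lambda_j|)\big)\gtrsim dv .
$$

*Case 1.* The steps $Z_s=w^{s+1}-w^s$ are orthogonal to $w^s$, so
$$
W^2:=|w^t|^2=|w^0|^2+\sum_{s<t}|Z_s|^2 .
$$
Each step is a scalar multiple of $\sum_pV(x_p)$, whose law is rotation invariant in $(w^s)^\perp$. We may therefore assume $|\langle Z_s,\theta\rangle|\le L|Z_s|/\sqrt d$ for all $s\le T$, and likewise for $w^0$. Let $t'$ be the first time with $|w^{t'}|\ge W/\sqrt d$. Then $|\langle w^{t'},\theta\rangle|\lesssim LW/\sqrt d$.

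Call step $s$ *large* if $v_s>|w^s|^2/(dL^4)$. By (12), Fact A and the Paley–Zygmund inequality, a large step multiplies $|w|^2$ by at least $1+c/L^4$ with conditional probability at least $c$. But $|w|^2$ grows by at most a factor $d$ on $[t',t]$. Azuma's inequality, with a union bound over the starting time, shows that $[t',t)$ contains $O(L^5)$ large steps. By Cauchy–Schwarz, they contribute $O(L^{7/2}W/\sqrt d)$ to $\langle w^t,\theta\rangle$.

Let $\nu$ be the sum of the $v_s$ over the other steps in $[t',t)$. After division by $|w^{t'}|$, these steps have polynomially bounded variances, so Lemma 1 applies to them. It gives
$$
W^2\ge cd\nu-O\Big(Ld\big(\textstyle\sum_sv_s^2\big)^{1/2}\Big)\ge cd\nu-O\big(W\sqrt{d\nu}/L\big).
$$
Hence $d\nu\lesssim W^2$, and by (13) these steps contribute $O(LW/\sqrt d)$. Altogether, $|m^t|\lesssim L^{7/2}/\sqrt d=o(\varrho)$.

*Cases 2 and 3.* Let $J$ be the $N\times N$ averaging matrix. Put $Q_s=(1-\eta_s\gamma_s)I+\eta_s\gamma_sJ$ and $Q_{s,t}=Q_{t-1}\cdots Q_s$. Then $w_j^t=\sum_{s=-1}^{t-1}Z_s$, where
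$$
Z_{-1}=\sum_iQ_{0,t}(j,i)w_i^0,\qquad Z_s=\eta_s\sum_iQ_{s+1,t}(j,i)\hat\xi_i^s .
$$
Here $Z_{-1}\sim\mathcal N(0,v_{-1}I)$ with $v_{-1}\ge1/(Nd)$. For $s\ge0$, (12) holds with
$$
v_s=\sum_iQ_{s+1,t}(j,i)^2\,\chi\eta_s^2/|w_i^s|^2,
$$
where $\chi=1$ in case 2 (in which $Q_s=I$) and $\chi=N$ in case 3. Write $\nu=\nu_j^t=\sum_{s\ge-1}v_s$.

We first show that no single step dominates $\nu$. The matrices $Q_s$ and the covariance matrix of the initial filters have nonnegative entries, and $Q_{s,t}\ge\frac12Q_{s+1,t}$ entrywise. Therefore
$$
\nu_j^t\ge\sum_iQ_{s,t}(j,i)^2\nu_i^s\ge\tfrac14\sum_iQ_{s+1,t}(j,i)^2\nu_i^s .
$$
The step size conditions give $\chi\eta_s^2/|w_i^s|^2\lesssim|w_i^s|^2/(dL^6)$; in case 2 we use that the norms never decrease. By (13) at time $s$, this is $O(\nu_i^s/L^4)$. Thus $v_s\lesssim\nu/L^4$ for $s\ge0$. The same bound gives $\nu\le2^{t+1}$ by induction, so we stay within the range of Lemma 1.

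Now let $S_s=\sum_{s'<s}Z_{s'}$, so that
$$
|w_j^t|^2=\sum_s|Z_s|^2+2\sum_s\langle S_s,Z_s\rangle .
$$
By (12) and Lemma 1, the first sum is at least $cd\nu-O(d\nu/L)$. By (13) and Lemma 1, the second is $O(L^2\sqrt d\,\nu)$. Hence $|w_j^t|^2\gtrsim d\nu$, and (13) gives $|m_j^t|\lesssim L/\sqrt d=o(\varrho)$.

*Case 4.* Let $i,j$ now index channels, and let $\bar D$ be the average of the $D_j$ over the channels. The update is $w_j^+=w_j+\eta\hat\xi_j$ with $\xi_j=N^{-1}\sum_{p,p'}\bar D(x_{p'})V_j(x_p)$. Add $|\langle u_i,u_j\rangle|\le\varrho$ for $i\ne j$ to the induction hypothesis. Formula (5) holds with every $D$ replaced by $\bar D$. Moreover, $\mathbb E\bar D^2\ge1-o(1)$, and $|\mathbb E[\bar DV_j]|\lesssim\varrho^{k-1}$ by (4). So (12) holds, and the argument of case 2 gives $|m_j^t|=o(\varrho)$ and $d\nu_j^t\lesssim|w_j^t|^2$.

It remains to bound $\langle w_i^t,w_j^t\rangle$ for $i\ne j$. Its initial value is $O(L/\sqrt d)$. If $Z_s,Z_s'$ are the steps of the two channels, its increments are
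$$
\langle w_i^s,Z_s'\rangle+\langle Z_s,w_j^s\rangle+\langle Z_s,Z_s'\rangle .
$$
The norms never decrease, and $v_s\lesssim d^{-2}$. By (13) and Lemma 1, the first two terms and the fluctuations of the third thus sum to $O(L|w_i^t||w_j^t|/\sqrt d)$.

For the mean of the third term, consider $\mathbb E[\bar D(z)^2\sigma'(\langle u_i,z\rangle)\sigma'(\langle u_j,z\rangle)]$. After expanding $\bar D^2$, each term is a polynomial in the overlaps of at most four unit vectors. It vanishes when distinct vectors are orthogonal, because $\mathbb E\sigma'=\mathbb E[\sigma\sigma']=0$. The expectation is therefore $O(\varrho)$. Since $\langle P_iz,P_jz\rangle=d+O(\sqrt d)$ in $L^2$, (4) and (5) yield
$$
|\mathbb E\langle\xi_i,\xi_j\rangle|\lesssim d\varrho/N+d\varrho^{k-1}=o(d\varrho).
$$
These means sum to $o(d\varrho)(\nu_i^t\nu_j^t)^{1/2}=o(\varrho)|w_i^t||w_j^t|$, which closes the induction.

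In all four cases, the test error is at least $\frac12-\mathbb E[y\,\Phi(x)]\ge\frac12-\max_j|\varphi(m_j)|=\frac12-o(1)$. ∎

**Remark 3.** The number $n$ in Theorem 1 is smaller than the time horizon of Theorem 2 by a power of $d$. After $n$ samples, regularized augmentation has test error at most $e^{-d^c}$, while the other methods are asymptotically no better than the zero function. For a cubic activation and $N\ge d$, the comparison is $d^{3/2}$ against $d^2$. For large $k$ and $N\ge d^{(k-1)/2}$, equivariant mode needs nearly the square of the number of samples.

**Remark 4.** The data distribution is invariant, so the augmented and nominal population risks coincide. The role of augmentation is therefore invisible to population gradient flow. Invariance also shows that drawing one random group element per sample has the same law as not augmenting, which is case 3. It is essential that one step uses many transformed copies of the same sample.

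## V. Conclusion

We have answered the question of [5] about test error in the affirmative. On a task that the equivariant network represents exactly, augmentation with a tuned penalty finds that network from polynomially fewer samples than equivariant training with any learning rates.

The result concerns Gaussian patches, noiseless labels, polynomial activations and one pass over the data. The saving is in samples and not in arithmetic, since each step evaluates a whole orbit. The lower bounds concern SGD on the square loss, and they do not cover methods that smooth the loss explicitly or reuse data. It would be interesting to know how many transformed copies per sample are needed, and whether the effect persists for overlapping patches and deeper networks.
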